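# Uniqueness in Multiple Invariance ESPRIT for Nonuniform Linear Arrays: A Short Proof via Hankel Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sørensen and De Lathauwer showed that the noiseless data of a Nonuniform Linear Array (NLA) have a unique decomposition if the signal matrix and a matrix built from the shift invariances have full column rank and two sensor positions are coprime. Their proof rests on a uniqueness theorem for the coupled Canonical Polyadic Decomposition (CPD). We give a proof that consists of a one-line identity and a dimension count, and that uses no tensors and no outside uniqueness result. The two rank conditions are unchanged. Coprimality is needed only to recover the generators, and it suffices that the greatest common divisor of all positions is one. Under the corresponding rank conditions, the same identity yields the multidimensional result and an eigenvalue algorithm that is exact with probability one in the noiseless case.**

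***Index Terms*—array processing, direction-of-arrival estimation, sparse array, shift invariance, identifiability, Hankel matrix.**

## I. Introduction

ESPRIT [1] estimates Directions-Of-Arrival (DOAs) from one shift invariance of a sensor array. In a Nonuniform Linear Array (NLA), each invariance may involve too few sensors, so that several have to be used together [2]. Sørensen and De Lathauwer gave a deterministic condition under which this identifies linearly independent sources [3, Propositions III.1 and V.1]. They convert the data into a collection of tensors by spatial smoothing, apply the uniqueness theorem for the coupled Canonical Polyadic Decomposition (CPD) from [4], and return to the array by comparing complex roots.

The contribution of this paper is a direct proof of their result. It consists of Lemma II.1 and the proof of Proposition III.1. The idea is that a steering vector times its transpose is a Hankel matrix, while the rank condition of [3] forbids cross terms between sources in such a matrix. This holds for every multiple of a steering vector, including zero. A single implication therefore shows both that the true steering vectors are independent and that their span contains no other steering vector.

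Eliminating cross terms with quadratic equations is an established technique, and we do not claim it. For the CPD it is due to Jiang and Sidiropoulos [5], who use Kruskal's permutation lemma, and to De Lathauwer [6], who uses simultaneous diagonalization; see also Cardoso [7]. Domanov and De Lathauwer shortened the CPD proof by means of compound matrices [8, Section 5], and our identity is the array counterpart of their Lemma 2.7. Factorizations with monomial constraints are treated through tensors in [9]. The closest argument that we know is that of Johnston, Lovitz and Vijayaraghavan for points of a variety in a subspace [10, Observation 13 and Proposition 25]. Looking for steering vectors in the signal subspace is the principle of MUSIC [11]. Subsection III-B explains which steps of the earlier arguments are removed.

Section II contains the model and the identity, and Section III the uniqueness proof. An algorithm is derived in Section IV, and the multidimensional case follows in Section V. Section VI works out an exact example, and Section VII concludes.

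*Notation:* Vectors and matrices are written in lower and upper case boldface. The transpose, conjugate transpose and column space of $\mathbf A$ are $\mathbf A^T$, $\mathbf A^H$ and $\operatorname{range}(\mathbf A)$. The $r$th standard unit vector is $\mathbf e_r$. Symmetric means $\mathbf W=\mathbf W^T$, without conjugation. We set $0^0=1$.

## II. Algebraic Prerequisites

### A. NLA decomposition

Let $N$ be a set of $I\ge2$ nonnegative integers with $0\in N$, representing the sensor positions. The steering vector with generator $z\in\mathbb C$ is $\mathbf a(z)=(z^p)_{p\in N}$. Its entries are indexed by $N$, and the entry with index $0$ equals $1$. The data matrix is

$$\mathbf X=\mathbf A\mathbf S^T\in\mathbb C^{I\times K},\qquad \mathbf A=[\mathbf a(x_1)\ \cdots\ \mathbf a(x_R)],\qquad \mathbf S\in\mathbb C^{K\times R}.\tag{1}$$

We call (1) an $R$-term NLA decomposition. The least possible number of terms is the NLA constrained rank of $\mathbf X$. The generators may be arbitrary complex numbers. In DOA estimation with wavelength $\lambda$ and unit spacing $d$, they are

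$$x_r=e^{-2\pi i(d/\lambda)\cos\theta_r},\qquad 0\le\theta_r<\pi,\qquad 0<d\le\lambda/2.\tag{2}$$

### B. Shift invariances and Hankel matrices

Fix any list of triples $(n,p,q)$ such that $n\ge1$ and $p,\ q,\ p+n,\ q+n\in N$. Let $\mathbf G$ have one row per triple and one column per pair $r<s$, with entries

$$g_{(n,p,q),(r,s)}=(x_r^px_s^q-x_s^px_r^q)(x_s^n-x_r^n).\tag{3}$$

For $R=1$ there are no columns, and full column rank holds vacuously.

The matrix $\mathbf G^{(\Omega)}$ of [3, (24)] is of this form. Its block for the shift $n$ is built from a matrix $\mathbf A^{(n)}$ with rows $[x_1^p\ \cdots\ x_R^p]$, where $p,p+n\in N$, and a matrix $\mathbf B^{(n)}$ with columns $[1\ \ x_r^n]^T$. Each entry of the block is a $2\times2$ minor of $\mathbf A^{(n)}$ times the minor of $\mathbf B^{(n)}$ in the same columns. These are the two factors in (3).

A matrix $\mathbf H=(h_{p,q})_{p,q\in N}$ is called *Hankel* if $h_{p,q}$ depends only on $p+q$. (Hankel matrices on general index sets are used, e.g., in [12].)

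**Lemma II.1.** *Assume that $\mathbf G$ has full column rank. If $\mathbf W\in\mathbb C^{R\times R}$ is symmetric and $\mathbf H=\mathbf A\mathbf W\mathbf A^T$ is Hankel, then $\mathbf W$ is diagonal.*

*Proof:* For each triple $(n,p,q)$,

$$0=h_{p,q+n}-h_{p+n,q}=\sum_{r,s}w_{rs}\,x_r^px_s^q\,(x_s^n-x_r^n)=\sum_{r<s}g_{(n,p,q),(r,s)}\,w_{rs},\tag{4}$$

because the terms with $r=s$ vanish and the terms $(r,s)$ and $(s,r)$ combine to give (3). Thus $(w_{rs})_{r<s}$ lies in the kernel of $\mathbf G$ and is zero. ∎

## III. Connection between NLA Uniqueness and Hankel Matrices

### A. Illustration

Take $N=\{0,3,6,8\}$ and $R=2$, with $x_1^3\ne x_2^3$. Every multiple $\mathbf u$ of a steering vector satisfies $u_0u_6=u_3^2$. For $\mathbf u=c_1\mathbf a(x_1)+c_2\mathbf a(x_2)$ we have

$$u_0u_6-u_3^2=c_1c_2\,(x_2^3-x_1^3)^2.$$

Hence a combination with $c_1c_2\neq0$ is neither zero nor a steering vector. With more sources there are more products $c_rc_s$, and the rank condition on $\mathbf G$ forces all of them to vanish.

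### B. Uniqueness of the 1D NLA decomposition

**Proposition III.1.** *Consider $\mathbf X=\mathbf A\mathbf S^T$ in (1). If*

$$\begin{cases}\mathbf S\text{ has full column rank},\\ \mathbf G\text{ has full column rank},\end{cases}\tag{5}$$

*then the NLA constrained rank of $\mathbf X$ is $R$, and every $R$-term NLA decomposition $\mathbf X=\widehat{\mathbf A}\widehat{\mathbf S}^T$ satisfies $\widehat{\mathbf A}=\mathbf A\boldsymbol\Pi$ and $\widehat{\mathbf S}=\mathbf S\boldsymbol\Pi$ for a permutation matrix $\boldsymbol\Pi$. If also $\gcd(N)=1$, then $\mathbf X$ determines the generators up to order, and under (2) it determines the DOAs.*

*Proof:* Suppose that $\mathbf A\mathbf c=\gamma\,\mathbf a(z)$ with $\gamma,z\in\mathbb C$. Then $\mathbf A(\mathbf c\mathbf c^T)\mathbf A^T=(\gamma^2z^{p+q})_{p,q\in N}$ is Hankel. By Lemma II.1, $\mathbf c\mathbf c^T$ is diagonal, so $\mathbf c$ has at most one nonzero entry. The row with index $0$ gives $\sum_r c_r=\gamma$. Hence

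$$\mathbf A\mathbf c=\gamma\,\mathbf a(z)\quad\Longrightarrow\quad\mathbf c=\gamma\,\mathbf e_r\ \text{ for some } r.\tag{6}$$

Taking $\gamma=0$ shows that $\mathbf A$ has full column rank. So does $\mathbf S$, and therefore $\operatorname{range}(\mathbf X)=\operatorname{range}(\mathbf A)$ has dimension $R$. Thus any decomposition $\mathbf X=\widehat{\mathbf A}\widehat{\mathbf S}^T$ has at least $R$ terms, and if it has exactly $R$, the columns of $\widehat{\mathbf A}$ form a basis of $\operatorname{range}(\mathbf A)$. Taking $\gamma=1$ shows that each of them is a column of $\mathbf A$. Hence $\widehat{\mathbf A}=\mathbf A\boldsymbol\Pi$, and cancelling $\mathbf A$ gives $\widehat{\mathbf S}=\mathbf S\boldsymbol\Pi$.

Finally, let $\gcd(N)=1$ and $\mathbf a(z)=\mathbf a(x)$. If $x=0$, then $z=0$. Otherwise the multiplicative order of $z/x$ divides every $p\in N$, so $z=x$. Under (2), the phase $-2\pi(d/\lambda)\cos\theta_r$ is strictly increasing in $\theta_r$ and lies in $[-\pi,\pi)$, so $x_r$ determines $\theta_r$. ∎

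Proposition III.1 contains [3, Proposition III.1], including its extension to generators off the unit circle, since a coprime pair of positions forces $\gcd(N)=1$. Such a pair is described as necessary in [3], but it can be dispensed with. The set $N=\{0,6,10,12,15\}$ has greatest common divisor one and no coprime pair. For $R=2$ and $x_1^6\ne x_2^6$, the triple $(6,0,6)$ gives $\mathbf G$ full column rank.

Let us compare the proof with the earlier ones. The tensor route establishes uniqueness among all coupled rank-1 terms and then specializes to steering vectors. We test only steering vectors, so the smoothed tensors, the calculus of compound matrices, the permutation lemma and simultaneous diagonalization all drop out. The criterion of [10] takes two facts as input: the vectors are linearly independent, and their tensor squares span the solution space of a lifted linear system. To apply it here, both would first have to be derived from the rank of $\mathbf G$. In our proof, independence is the case $\gamma=0$ of (6), and the lifted solution space is never determined.

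### C. Sum coarray interpretation

The identity also shows how far condition (5) can reach. Write $N+N=\{p+q: p,q\in N\}$ for the sum coarray.

**Corollary III.2.** *If $\mathbf G$ has full column rank, then*

$$\binom R2\le\binom{I+1}2-\operatorname{card}(N+N).\tag{7}$$

*Proof:* The right-hand side is the dimension of the space of symmetric $I\times I$ matrices modulo the Hankel matrices. By Lemma II.1, the map $\mathbf W\mapsto\mathbf A\mathbf W\mathbf A^T$ embeds the symmetric matrices with zero diagonal into that space. ∎

For the array $N=\{0,1,2,4,5,6,8\}$ of [3, Section III-A], the right-hand side is $28-16=12$. This explains the observation made there that further shifts do not improve the bound $R\le5$. Inequality (7) limits the sufficient condition (5), and is not claimed to be necessary for uniqueness.

## IV. Algorithm for NLA Processing

Nothing in this section is needed for Proposition III.1. We show that Lemma II.1 also justifies a version of the simultaneous diagonalization method of [3], [6], [10] that needs no spatial smoothing. Assume noiseless data, condition (5) and $\gcd(N)=1$.

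*a) Step 0: Signal subspace:* Let the columns of $\mathbf U$ be a basis of $\operatorname{range}(\mathbf X)$. By Section III, $\mathbf A=\mathbf U\mathbf F$ for a nonsingular $\mathbf F\in\mathbb C^{R\times R}$.

*b) Step 1: Hankel constraint:* Solve a linear system to obtain

$$\mathcal L=\{\mathbf M=\mathbf M^T:\ \mathbf U\mathbf M\mathbf U^T\text{ is Hankel}\}.$$

Writing $\mathbf M=\mathbf F\mathbf W\mathbf F^T$ gives $\mathbf U\mathbf M\mathbf U^T=\mathbf A\mathbf W\mathbf A^T$. If this is Hankel, then $\mathbf W$ is diagonal by Lemma II.1. Conversely, a diagonal $\mathbf W$ gives the Hankel entries $\sum_rw_{rr}x_r^{p+q}$. Thus $\mathcal L=\{\mathbf F\mathbf D\mathbf F^T:\mathbf D\text{ diagonal}\}$.

*c) Step 2: Eigenvalue decomposition:* Draw $\mathbf M_k=\mathbf F\mathbf D_k\mathbf F^T$, $k=1,2$, independently from an absolutely continuous distribution on $\mathcal L$. With probability one, $\mathbf D_2$ is nonsingular and $\mathbf D_1\mathbf D_2^{-1}$ has distinct diagonal entries. As in [13], the eigenvectors of

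$$\mathbf M_1\mathbf M_2^{-1}=\mathbf F\mathbf D_1\mathbf D_2^{-1}\mathbf F^{-1}$$

are then the columns of $\mathbf F$, up to order and scale. Multiplying them by $\mathbf U$ and scaling the entry with index $0$ to one yields the columns $\mathbf a_r$ of $\mathbf A$.

*d) Step 3: Single-source retrieval:* Choose integers $m_p$ with $\sum_{p\in N}m_pp=1$. If $\mathbf a_r$ has a zero entry, then $x_r=0$. Otherwise

$$x_r=\prod_{p\in N}\big((\mathbf a_r)_p\big)^{m_p}.\tag{8}$$

For inexact data, [3, Proposition IV.1] instead minimizes $f(\phi)=\sum_{n\in\Omega}\|\mathbf u_ne^{in\phi}-\mathbf v_n\|^2$ by polynomial rooting. Here $\Omega$ is a finite set of shifts, and $\mathbf u_n,\mathbf v_n$ are subvectors of the estimate of $\mathbf a_r$. This step also has a short derivation. With $\beta_n=\mathbf v_n^H\mathbf u_n$ we have $f'(\phi)=2\sum_n n\operatorname{Im}\{\beta_ne^{in\phi}\}$. Put $L=\max\Omega$ and $t=\tan(\phi/2)$, so that $e^{i\phi}=(1+it)^2/(1+t^2)$. Then

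$$(1+t^2)^Lf'(\phi)=2\sum_{n\in\Omega}n\,(1+t^2)^{L-n}\operatorname{Im}\{\beta_n(1+it)^{2n}\}.$$

Every minimizer in $(-\pi,\pi]$ is therefore $\pi$ or $2\arctan t$ for a real root $t$ of this real polynomial, whose degree is at most $2L$.

*e) Summary:* Under the assumptions of this section, Algorithm 1 returns the decomposition (1), up to order, with probability one.

---

**Algorithm 1** NLA decomposition via Hankel matrices.

**Input:** $\mathbf X$ of the form (1) and the positions $N$.

1. Compute a basis $\mathbf U$ of $\operatorname{range}(\mathbf X)$.
2. Compute $\mathcal L$ and draw $\mathbf M_1,\mathbf M_2\in\mathcal L$.
3. Obtain $\mathbf A$ from the eigenvectors of $\mathbf M_1\mathbf M_2^{-1}$.
4. Obtain $\{x_r\}$ as in Step 3, and solve $\mathbf A\mathbf S^T=\mathbf X$ for $\mathbf S$.

**Output:** $\{x_r\}$, $\mathbf A$ and $\mathbf S$.

---

## V. Extension to the Multidimensional Case

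Following [3, Section V], consider $P$ possibly overlapping linear subarrays, with row-selection matrices $\mathbf J_\ell$ and finite exponent sets $N_\ell\subset\mathbb Z$. Call a nonzero vector $\mathbf u\in\mathbb C^I$ *admissible*, with generators $z_1,\ldots,z_P$, if

$$\mathbf J_\ell\mathbf u=(z_\ell^p)_{p\in N_\ell},\qquad \ell\in\{1,\ldots,P\}.$$

We require $z_\ell\ne0$ when $N_\ell$ has a negative element. Let $\mathbf X=\mathbf A\mathbf S^T$, where $\mathbf A$ has $R$ admissible columns. Form the matrix (3) for each subarray, and stack these matrices vertically into $\mathbf G_{\rm tot}$.

**Proposition V.1.** *If $\mathbf S$ and $\mathbf G_{\rm tot}$ have full column rank, then every decomposition $\mathbf X=\widehat{\mathbf A}\widehat{\mathbf S}^T$ with admissible columns in $\widehat{\mathbf A}$ has at least $R$ terms. If it has exactly $R$, its rank-1 terms are those of $\mathbf A\mathbf S^T$, up to order. If also $0\in N_\ell$ and $\gcd(N_\ell)=1$ for every $\ell$, then $\mathbf A$, $\mathbf S$ and the generators are unique up to a common permutation of the sources.*

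*Proof:* Suppose that $\mathbf A\mathbf c=\gamma\mathbf u$ with $\mathbf u$ admissible. Each matrix $(\mathbf J_\ell\mathbf A)\mathbf c\mathbf c^T(\mathbf J_\ell\mathbf A)^T$ is Hankel on $N_\ell$. Applying (4) to every subarray puts $(c_rc_s)_{r<s}$ in the kernel of $\mathbf G_{\rm tot}$, so $\mathbf c$ has at most one nonzero entry.

Since $\mathbf A$ has no zero column, the case $\gamma=0$ shows that it has full column rank. As before, at least $R$ terms are needed, and with exactly $R$ the columns of $\widehat{\mathbf A}$ form a basis of $\operatorname{range}(\mathbf A)$. The case $\gamma=1$ gives $\widehat{\mathbf A}=\mathbf A\boldsymbol\Pi\boldsymbol\Delta$ with $\boldsymbol\Delta$ diagonal and nonsingular. Hence $\widehat{\mathbf S}=\mathbf S\boldsymbol\Pi\boldsymbol\Delta^{-1}$, and the rank-1 terms agree.

A row with exponent $0$ forces $\boldsymbol\Delta$ to be the identity. The greatest common divisor argument of Proposition III.1 then determines the generators in each subarray. ∎

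This contains [3, Proposition V.1], where each subarray follows the one-dimensional model and thus has a reference element with exponent $0$. Without such an element, coprime exponents do not determine the generator. For the exponents $\{1,3\}$, replacing $z$ by $-z$ only changes the sign of the column, which $\mathbf S$ absorbs.

## VI. An Exact Example

Consider the minimum redundancy array $N=\{0,1,2,11,15,18,21,23\}$, for which [3] reports generic uniqueness when $R\le3$. Take $d=\lambda/2$ and the DOAs $\pi/2$, $2\pi/3$, $0$, so that $(x_1,x_2,x_3)=(1,i,-1)$. The triples $(1,0,1)$, $(2,0,21)$ and $(10,1,11)$ give

$$\mathbf G=\begin{bmatrix}-2i&4&2i\\2-2i&0&-2-2i\\4i&0&-4i\end{bmatrix},\qquad\det\mathbf G=64.$$

By Proposition III.1, these three DOAs are identifiable whenever $\mathbf S$ has full column rank. The determinant is a nonzero polynomial in the generators, so uniqueness also holds for generic triples of complex generators. On the other hand, $\operatorname{card}(N+N)=32$, so (7) reads $\binom R2\le4$. No choice of shifts can satisfy (5) with $R\ge4$.

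## VII. Conclusion

The NLA uniqueness theorem of [3] reduces to one fact: under its rank condition on $\mathbf G$, the matrix $\mathbf A\mathbf W\mathbf A^T$ with $\mathbf W$ symmetric is Hankel only if $\mathbf W$ is diagonal. Rank-1 matrices $\mathbf W$ suffice for the uniqueness proof, in one or several dimensions. General $\mathbf W$ gives an algorithm for noiseless data and a bound on the number of sources that the condition can certify.
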